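\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Size}{\operatorname{size}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Coreset for All Clustering Exponents:\\
Nearly Tight Size Bounds in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Har-Peled and Mazumdar obtained coresets of size $O(k\eps^{-d}\log n)$ for
$k$-median and for $k$-means from a single construction, and asked whether the
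factor $\log n$ is needed. For any one objective it is not. We show that it can
be lowered to $\sqrt{\log n}$, and no further, if one coreset has to preserve the
$\ell_z$-norm of the distances to the centers for every $z\ge1$. For fixed
$d\ge2$, small $\eps$, $k\ge2d+1$ and $n\ge4k^2\eps^{-2d}$, the optimal size of such a
coreset, with positive real weights, is
\[
  k\eps^{-d}\bigl(1+\sqrt{\eps\log n}\,\bigr),
\]
up to a factor polylogarithmic in $1/\eps$ alone.

For fixed $d$ and small fixed $\eps$, with $k\ge2$ and large $n\ge k^2$, the optimal size
is $\Theta(k\sqrt{\log n})$ already for the exponents between $k$-median and
$k$-means. It is $\Theta(k\log^{1/3}n)$ for the integer exponents, and it is bounded
independently of $n$ exactly when the set of exponents is finite.
\end{abstract}

\section{Introduction}

Given points in $\RR^d$ and $k$ centers, consider the vector of distances from
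the points to their nearest centers. Minimizing its $\ell_z$-norm is the $k$-median
problem for $z=1$, the $k$-means problem for $z=2$, and the $k$-center problem in
the limit $z\to\infty$. A coreset is a small weighted set that has nearly the same
objective value as the input for every choice of centers.

Har-Peled and Mazumdar \cite{HM04} built coresets of size $O(k\eps^{-d}\log n)$
for $z=1$ and for $z=2$. Their method pays little attention to the
objective. The same exponential grids are used in both cases, and they point out
that their set of rough centers is good for both at once. They ask whether
the $\log n$ can be removed. We study this question for coresets that are
built before the exponent is chosen.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|}
\hline
Exponents & Previous upper bounds & Optimal size (Theorem~\ref{thm:main})\\
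\hline\hline
$[1,\infty)$, $d\ge2$ & $O_\eps(k^2\log^2n)$ \cite{BJKW19}
  & $\tT\bigl(k\eps^{-d}(1+\sqrt{\eps\log n})\bigr)$\\ \hline
$[1,\infty)$, $d=1$ & $O_\eps(k^2\log^2n)$ \cite{BJKW19}
  & $\tT\bigl(k\eps^{-1}\sqrt{\log n}\bigr)$\\ \hline
$1,2,3,\dots$ & $O_\eps(k^2\log^2n)$ \cite{BJKW19}
  & $\tT\bigl(k\eps^{-d}\log^{1/3}n\bigr)$\\ \hline
$[1,2]$ & $\mathrm{poly}(k,1/\eps,\log n)$ \cite{BLL18}
  & $\Theta_\eps\bigl(k\sqrt{\log n}\bigr)$\\ \hline
\end{tabular}
\caption{The dimension is fixed, and $\tT$ hides only powers of $\log(1/\eps)$.
The lower bounds assume that $\eps$ is small, that $k\ge2d+1$ (or just $k\ge2$), and that $n$ is
large in terms of $k$ and $\eps$, as specified in the theorem.}
\label{tab:results}
\end{table}

\smallskip\noindent{\bf One exponent.}
Har-Peled and Kushal \cite{HK07} removed the dependence on $n$ for $k$-median and
$k$-means. Bounds independent of $n$ are now known for every fixed
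$z$, in any Euclidean dimension; see \cite{FL11,CSS21,HHLX26}. For
$k$-center, a grid gives size $O(k\eps^{-d})$ \cite{AP02}. Huang, Huang, Huang and Wu
\cite{HHHW23} studied small dimensions, with nearly tight bounds on the line.

\smallskip\noindent{\bf Many objectives.}
The closest work is that of Bachem, Lucic and Lattanzi \cite{BLL18}. They
introduced \emph{one-shot} coresets, which are valid for a bounded range of exponents,
and their size bound grows with $\log n$. Braverman, Jiang, Krauthgamer and Wu
\cite{BJKW19} gave a coreset of size $O_{\eps,d}(k^2\log^2n)$ for all ordered
$k$-median objectives. By majorization it also preserves all $\ell_z$-norms.
Their $\Omega(\log n)$ lower bound concerns the larger family of ordered
objectives, and our upper bound shows that it fails for $\ell_z$-norms. We know of no
earlier lower bound for one-shot coresets in fixed dimension that grows with $n$.

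Roots of $\log n$ appear in the work of Golovin, Gupta, Kumar and
Tangwongsan \cite{GGKT08}, on the number of facilities needed to compete with $k$
facilities in all $\ell_z$-norms. The idea of discretizing the exponent
comes from there and from \cite{BLL18}. Instances whose levels have
growing distances and shrinking weights are also familiar from this line of work.

\paragraph{Our Results.}
Table~\ref{tab:results} lists our bounds. Their dependence on $k$ and $n$ is
exact, and so is the exponent of $\eps$ in the first three rows. The lower bounds allow
the coreset to use arbitrary points of $\RR^d$ with arbitrary positive weights.
The upper bounds use subsets of the input with positive real weights. They are
existence results, and we make no claim about running time.

The square root comes from convexity. The logarithm of the $\ell_z$-norm of a
vector with $n$ entries is a convex function of $1/z$ with slope between $0$ and $\ln n$.
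Approximating such a function takes about $\sqrt{\log n}$ linear pieces. The
lower bound hides a separate grid behind each piece. The upper bound has to cope with the optimal
price, which is a minimum of convex functions. It also has to pay for a full grid only once
per piece of a \emph{constant}-error approximation, although the required error is $\eps$.

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:windows} covers a
range of exponents by few sets of centers, and Section~\ref{sec:range} turns these into a
coreset. Section~\ref{sec:all} combines the results, and
Section~\ref{sec:concl} lists open problems. A lemma about a single grid cell is proved in
Appendix~\ref{app:cell}.

\section{Preliminaries}

The dimension $d$ is fixed, and constants depend only on $d$ unless we say otherwise. We assume
$0<\eps\le\eps_0$ for a sufficiently small constant $\eps_0$. The notation $\tO$ hides a constant power of
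$\log(1/\eps)$, and $\tT(x)$ means $\Omega(x)$ and $\tO(x)$. An \emph{input} is
a finite set $P\subset\RR^d$ with positive integer weights $w$ of total at most $n$, where
$n\ge3$. We write $L=\ln n$.

\begin{defn}[Price]
For a weighted set $Q$, a nonempty finite set $C$ and $z\ge1$, let
$\Phi_z(Q,C)=\sum_{p\in Q}w(p)\dist(p,C)^z$. Let
$\opt(z)=\min_{|C|\le k}\Phi_z(P,C)$.
\end{defn}

\begin{defn}[Coreset]
Let $Z\subseteq[1,\infty)$. A finite set $S\subset\RR^d$ with positive real weights is a
\emph{$(Z,k,\eps)$-coreset} of $P$ if, for all $z\in Z$ and all sets $C$ of at most $k$ centers,
\[
 (1-\eps)\,\Phi_z(P,C)^{1/z}\le\Phi_z(S,C)^{1/z}\le(1+\eps)\,\Phi_z(P,C)^{1/z}.
\]
Given $d,k,\eps,n$, let $\Size(Z)$ be the least number such that every input has a
$(Z,k,\eps)$-coreset with at most that many points.
\end{defn}

\begin{remark}
For bounded $Z$, omitting the $z$-th roots only changes $\eps$ by a factor depending on $Z$. For
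unbounded $Z$, letting $z\to\infty$ shows that $S$ is also a coreset for $k$-center.
\end{remark}

A \emph{test} is a function $g:P\to\RR$. A reweighting $w':P\to[0,\infty)$
\emph{passes} it if $\sum w'(p)g(p)=\sum w(p)g(p)$. To \emph{test} a quantity that is linear in
the weights is to impose the corresponding test. Tests are always defined using the original
weights, and a prime marks a quantity evaluated with $w'$.

\begin{observation}[Carath\'eodory]\label{obs:car}
For any $t$ tests, some reweighting with at most $t$ nonzero weights passes all of them.
\end{observation}

Indeed, take a basic feasible solution of the linear system. This is a standard tool for
coresets; see \cite{MJF19}. It suits our purpose because the requirements of different exponents
simply add up.

\section{Lower Bounds}\label{sec:lower}

\subsection{One Grid per Exponent}

\subsubsection{The construction}

Fix constants $\kappa>0$ and $b\ge1$ with
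$e^d(\kappa\sqrt d+20e^{-b})\le1/(100d)$. Let $z_1<\dots<z_J$ be exponents in $Z$ whose
reciprocals $s_j=1/z_j$ are at least $\Delta$ apart. Define weights and radii by
\[
 M=\lceil e^{2b/\Delta}\rceil,\qquad w_j=M^{J-j},\qquad
 r_1=1,\qquad r_{j+1}=r_jM^{(s_j+s_{j+1})/2}.
\]
Then $r_{j+1}\ge e^br_j$. Passing from $i$ to $i+1$ multiplies $w_i^{s_j}r_i$ by
$M^{(s_i+s_{i+1})/2-s_j}$. This factor is at least $e^b$ for $i<j$, and at most $e^{-b}$ for
$i\ge j$. Hence
\begin{equation}\label{eq:dominate}
  w_i^{s_j}r_i\le e^{-b|i-j|}\,w_j^{s_j}r_j .
\end{equation}

Assume for now that $z_1\ge1/\eps$ and $k\ge2d+1$. Let $\delta=c_1\eps$, where $c_1\ge2$ is a
large constant, and take $\eps_0\le\kappa/c_1$. Put $o_j=4r_je_1$. \emph{Level $j$} consists of the points of
$o_j+\delta r_j\mathbb Z^d$ within $\ell_\infty$-distance $\kappa r_j$ of $o_j$, each of weight $w_j$.
It has $N$ points, where $N=\Omega(\eps^{-d})$ and $N\le\eps^{-d}$. The input $P$ consists of
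$k'=\lfloor k/(2d+1)\rfloor$ translated copies of the union of the levels, with origins at least
$100r_J$ apart. Its total weight is at most $2k\eps^{-d}M^{J-1}$.

\subsubsection{Proof of Correctness}

Let $S$ be a $(Z,k,\eps)$-coreset of $P$. A point of level $j$ is \emph{missed} if its
$\ell_\infty$-distance from $S$ is at least $2\delta r_j$.

\begin{lemma}\label{lem:missed}
For each $j$, fewer than $k'/2$ copies have a missed point in level $j$.
\end{lemma}

\begin{proof}
Suppose otherwise. Let $E$ be the set of these copies, and choose a missed point $p$ in each.
Write $z=z_j$, and rescale so that $r_j=w_j=1$. We describe centers relative to the origin of their
copy.

Let $C_0$ use $\{0,o_j\}$ in every copy. Serve level $j$ from $o_j$ and the other levels from
$0$. By \eqref{eq:dominate}, and since $N\le z^d\le e^{dz}$, each copy pays at most
\begin{equation}\label{eq:background}
 N\Bigl((\kappa\sqrt d)^z+\sum_{i\ne j}(5e^{-b|i-j|})^z\Bigr)
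 \le N(\kappa\sqrt d+20e^{-b})^z\le(100d)^{-z}.
\end{equation}
Obtain $C$ from $C_0$ by replacing $o_j$ with the $2d$ points $p\pm e_i$ in each copy of $E$. For
$v\in\{-\delta,\delta\}^d$, define $C_v$ in the same way with $p+v$ in place of $p$.

If $t=\|y\|_\infty\le1/(4d)$, then
\begin{equation}\label{eq:peak}
 \dist(y,\{\pm e_1,\dots,\pm e_d\})^2=1-2t+\|y\|^2\le e^{-t}.
\end{equation}
Since $\delta z\ge2$, level $j$ of a copy in $E$ pays at most the constant
$c_2=\sum_{q\in\mathbb Z^d}e^{-\|q\|_\infty}$ under $C_v$. Each chosen point $p$ pays $1$ under $C$. Thus
\[
 \Phi_z(P,C)\ge k'/2,\qquad \Phi_z(P,C_v)\le(c_2+1)k',\qquad
 \Phi_z(P,C_0)\le(100d)^{-z}k'.
\]

Now let $x\in S$. Suppose first that $x=p+y$ for a chosen $p$, with $t=\|y\|_\infty\le1/(4d)$.
Then $t\ge2\delta$. Choose $v$ to agree in sign with $y$. We get $\|y-v\|_\infty=t-\delta$ and
$\|y-v\|^2\ge\|y\|^2-\delta/2$. By \eqref{eq:peak},
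\[
 \dist(x,C_v)^2\ge\dist(x,C)^2+3\delta/2\ge e^{\delta}\dist(x,C)^2 .
\]
In the remaining case, $\|x-o_j\|\ge1/(8d)$ in every copy of $E$. The centers that replace $o_j$ are within distance $2$ of it, so
$\dist(x,C)\le17d\,\dist(x,C_0)$. Together the two cases give
\[
 \Phi_z(S,C)\le e^{-\delta z/2}\sum_v\Phi_z(S,C_v)+(17d)^z\Phi_z(S,C_0).
\]
The coreset property now implies
\[
 \tfrac12e^{-3\eps z}\le2^d(c_2+1)e^{-c_1\eps z/2}+0.17^z .
\]
As $\eps z\ge1$ and $\eps\le1/10$, both terms on the right are less than $\frac14e^{-3\eps z}$ when $c_1$
is large. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $Z$ contains exponents $z_1<\dots<z_J$ whose reciprocals are at least $\Delta$ apart, and let
$M=\lceil e^{2b/\Delta}\rceil$.
\begin{enumerate}
\item[(a)] If $z_1\ge1/\eps$, $k\ge2d+1$ and $n\ge2k\eps^{-d}M^{J-1}$, then
$\Size(Z)=\Omega(kJ\eps^{-d})$.
\item[(b)] If $k\ge2$ and $n\ge2kM^{J-1}$, then $\Size(Z)\ge kJ/6$.
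\end{enumerate}
\end{theorem}

\begin{proof}
A point of $S$ keeps at most $4^d$ points of $P$ from being missed. So (a) follows from
Lemma~\ref{lem:missed}.

For (b), let level $j$ be the single point $o_j$, and take $k'=\lfloor k/2\rfloor$ copies. Since $N=1$,
\eqref{eq:background} holds with no assumption on $z$. Suppose that at least $k'/2$ copies have no point of $S$
within distance $r_j=1$ of $o_j$. Obtain $C$ from $C_0$ by deleting $o_j$ in those copies. Then
$\Phi_z(S,C)\le5^z\Phi_z(S,C_0)$, while $\Phi_z(P,C)\ge4^zk'/2$ and
$\Phi_z(P,C_0)\le100^{-z}k'$. This contradicts the coreset property. The balls of radius $r_j$ about the points $o_j$ are disjoint, so
$|S|\ge Jk'/2$.
\end{proof}

\subsection{The Line}

For $d=1$, small exponents give a stronger bound. We let about $1/\eps$ geometrically spaced
points share the price, in the spirit of the $k$-median lower bound of \cite{HHHW23}. The group of points that
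share it moves along the line as $z$ grows.

\begin{theorem}\label{thm:line}
If $d=1$, $k\ge2$, $n\ge k^2$ and $L\ge\eps^{-2}$, then
$\Size([1,2])=\Omega(k\eps^{-1}\sqrt L)$.
\end{theorem}

\begin{proof}
Let $h=1/(144\eps)\ge1$ and $a=\sqrt L/(2h)\ge4$. For each integer $j$ with $0\le j\le ah^2/2$, put a point
at $r_j=e^{aj}$ with weight $w_j=\lceil\exp(L/4-aj-j^2/h^2)\rceil$. The argument of the exponential is
nonnegative, so rounding at most doubles a weight. Take $k'=\lfloor k/2\rfloor$ copies, far apart. The total
weight is at most $2kn^{1/4}\le n$, and there are $\Omega(\eps^{-1}\sqrt L)$ values of $j$.

The intervals $(r_j/2,8r_j)$ are disjoint. It suffices to show that, for each $j$, a coreset $S$ meets this interval in at least half of the
copies. Suppose instead that it avoids the interval in a set $E$ of at least $k'/2$ copies.

Set $z=1+2j/(ah^2)\in[1,2]$ and $t_i=w_ir_i^z$. Completing the square gives
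$t_i\le2t_je^{-(i-j)^2/h^2}$. Let $C_0$ be the set of origins and let $U=|E|t_j$. Then
$\Phi_z(P,C_0)\le6hk't_j\le12hU$. Define the \emph{gain} of $c$ to be the decrease in price
when a center at $c$ is added to $C_0$ in every copy of $E$. The gains for $P$ and for $S$ differ by at most
$6\eps\cdot12hU=U/2$.

For $0\le c\le x$ we have $cx^{z-1}\le x^z-(x-c)^z\le2cx^{z-1}$. For $P$, the gain of $r_j$ is at
least $U$. The gain of $8r_j$ is at most $|E|\sum_{i>j}16(r_j/r_i)t_i\le32U/(e^a-1)\le U$.

A point of $S$ that gains from $r_j$ lies at some $x\ge8r_j$ in a copy of $E$, before the next origin. Its gain per unit weight from
$c\in\{r_j,8r_j\}$ is $\max\{0,x^z-(x-c)^z-g\}$, where $g=x^z-\dist(x,C_0)^z\ge0$. So for $S$, the gain of
$8r_j$ is at least four times the gain of $r_j$. This yields $3U/2\ge4\cdot U/2$, a contradiction.
\end{proof}

\section{Few Sets of Centers for Many Exponents}\label{sec:windows}

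From now on $P$ has more than $k$ points, since otherwise it is its own coreset. In particular, $\opt(z)>0$. Fix a
closed interval $I\subseteq[\zeta,2\zeta]$ with left endpoint $\zeta\ge1$; it may be a single point.
Let $\sigma\le1/\zeta$ be the length of $\{1/z:z\in I\}$.

\begin{lemma}[Windows]\label{lem:windows}
For $\theta>0$, the interval $I$ can be cut into $O(1+\sqrt{\sigma L/\theta})$ closed intervals, called windows, with the
following property. Each window has a set $B$ of at most $4k$ centers and numbers $W,R>0$ such that, throughout the window,
\[
 \Phi_z(P,B)\le WR^z\le e^{\theta z}\opt(z).
\]
\end{lemma}

\begin{proof}
Let $F_C(s)=s\ln\Phi_{1/s}(P,C)$. This is the logarithm of the $\ell_{1/s}$-norm of a vector with at
most $n$ entries. Unless that vector is zero, $F_C$ is convex by H\"older's inequality, nondecreasing, and $L$-Lipschitz. Hence
$F=\min_{|C|\le k}F_C$ is nondecreasing and $L$-Lipschitz. Its lower convex envelope $G$ on
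$\{1/z:z\in I\}$ therefore has slopes in $[0,L]$.

Each point $(s,G(s))$ lies on a chord between two points $(s',F(s'))$ and $(s'',F(s''))$. Let $B_s$ be the union of optimal
solutions for $s'$ and $s''$. Then $F_{B_s}\le F$ at $s'$ and at $s''$, so $F_{B_s}(s)\le G(s)$ by convexity.

Let $t=1+\lfloor\sqrt{\sigma L/\theta}\rfloor$. Cut the domain into $t$ equal parts, and cut it again
wherever the slope of $G$ passes a multiple of $L/t$. On each resulting interval $[s_1,s_2]$, the chord
$\ln R+s\ln W$ of $G$ exceeds $G$ by at most $\sigma L/t^2\le\theta$. For $B=B_{s_1}\cup B_{s_2}$, the
function $F_B$ lies below this chord, again by convexity.
\end{proof}

\section{A Coreset for a Range of Exponents}\label{sec:range}

We describe tests such that every reweighting that passes them is an $(I,k,O(\eps))$-coreset.

\subsection{The construction}

\paragraph{Hubs.}
Let $A$ be the union of the sets $B$ from Lemma~\ref{lem:windows} with $\theta=1$. We call its points \emph{hubs},
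and write $D(x)=\dist(x,A)$. For $z\in I$,
\begin{equation}\label{eq:hubs}
 |A|=O\bigl(k(1+\sqrt{\sigma L})\bigr),\qquad \Phi_z(P,A)\le e^z\opt(z).
\end{equation}

If $\zeta<2$, we enlarge $A$. Suppose some $Q\subseteq P$ has diameter at most $\min_{p\in Q}D(p)/4$, and
$\Phi_z(Q,A)>\opt(z)/k$ for some $z\in I$. Then we add a point of $Q$ to $A$, and repeat. Each addition lowers the potential
$\sum_pw(p)\max_{z\in I}D(p)^z/\opt(z)$ by at least $3/(4k)$. Initially each window contributes at most $2e^4$ to the potential, because
$z\le4$ and $D(p)^z/(WR^z)$ is largest at an endpoint of the window. So \eqref{eq:hubs} still holds when we stop.

\paragraph{Cores and cells.}
Assign each point to a nearest hub. For a hub $a$ with nonempty cluster $P_a$, let
$r_a=(\Phi_\zeta(P_a,A)/w(P_a))^{1/\zeta}$. The power mean inequality gives $w(P_a)r_a^z\le\Phi_z(P_a,A)$ for
$z\in I$. The \emph{core} of $a$ is the set of $p\in P_a$ with $D(p)\le\eps^2r_a$.

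We place the other points in a coarse exponential grid, as in \cite{HM04}. The \emph{scale} of $p$ is the power of two $\rho$ with
$\rho\le D(p)<2\rho$. For each $\rho$, fix a grid of cubes of diameter $\rho/4$. A \emph{cell} $Q$ is a nonempty set consisting of the
non-core points of scale $\rho$ in one such cube. We write $c_Q(z)=\Phi_z(Q,A)$. A cell is \emph{near} if it contains a point
$p\in P_a$ with $D(p)\le\eps^{-6}r_a$ for some $a$, and \emph{far} otherwise. There are $\tO(|A|)$ near cells.

A center $c$ \emph{touches} $Q$ if $\|p-c\|<(1-\eps)D(p)$ for some $p\in Q$. In that case
$\eps D(p)<D(c)<2D(p)$. This leaves $O(\log(1/\eps))$ possible scales, with $O(1)$ cells at each. So any $k$ centers
touch at most $K$ cells, for an integer $K=\tO(k)$ with $K\ge k$.

Given a set $C$, let $n_Q$ be the number of its points within distance $\rho/2$ of $Q$ if $\zeta<2$, and let $n_Q=0$ if
$\zeta\ge2$. A point $c$ that is counted has $\rho/2\le D(c)\le5\rho/2$. So it is not a hub, and it is counted for $O(1)$ cells. If $|C\setminus A|\le k$, the enlargement of
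$A$ therefore gives
\begin{equation}\label{eq:nq}
 \sum_Qn_Q=O(k),\qquad\sum_Qn_Qc_Q(z)=O(\opt(z)).
\end{equation}

The next lemma is proved in Appendix~\ref{app:cell}. It preserves the price of a cell as long as that price is not much smaller than
$e^{-14\theta z}c_Q(z)$. A smaller $\theta$ gives a weaker guarantee with fewer tests.

\begin{lemma}[One cell]\label{lem:cell}
Let $\eps\le\delta\le\theta\le1$ and $\theta\ge1/\zeta$, and let $I'\subseteq I$ be an interval of length at
most $\theta\zeta$. For each cell $Q$ there are
\[
 \tO\bigl(\min\{\theta\delta^{-d},\ \sqrt{\theta\zeta}\,\delta^{1/2-d}\}\bigr)
\]
tests with the following property. Suppose $w'$ passes them, $z\in I'$, and $C\supseteq A$ is finite. Then
$\Phi_z(Q,C)+\Lambda_Q$ and $\Phi'_z(Q,C)+\Lambda_Q$ are within a factor $e^{\delta z}$ of each other, where
\[
 \Lambda_Q=(e^{-14\theta z}+n_Q)\,c_Q(z).
\]
If $\theta=1$, the assumption $C\supseteq A$ is not needed.
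\end{lemma}

\paragraph{Tests near the hubs.}
For each hub $a$, test the weights of three subsets of $P_a$: the core, the points with $D(p)\le2r_a$, and the points in far
cells. Apply Lemma~\ref{lem:cell} to every near cell, with $\theta=1$, $\delta=\eps$ and $I'=I$.

\paragraph{Tests for heavy cells.}
Let $\theta_0$ be the least power of two that is at least $\max\{\eps,1/\zeta\}$. For each \emph{tolerance}
$\theta=1,\frac12,\dots,\theta_0$, take the windows of Lemma~\ref{lem:windows} and subdivide them into windows of length at most
$\theta\zeta$. This gives $O(1/\theta+\sqrt{\sigma L/\theta})$ windows. In such a window, call a far cell \emph{$\theta$-heavy} if $B$
touches it. Apply Lemma~\ref{lem:cell} on this window, with this $\theta$ and with $\delta=\eps$, to each of the at most $4K$ such cells.

The points of all other far cells satisfy $D(p)\le e^{2\eps}\dist(p,B)$. After multiplying $R$ by $e^{2\eps}$, we thus have, throughout the window,
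\begin{equation}\label{eq:rest}
 \sum_{Q\text{ far, not $\theta$-heavy}}c_Q(z)\le WR^z\le e^{3\theta z}\opt(z).
\end{equation}

The common refinement of the windows of all tolerances has $O(1/\theta_0+\sqrt{\sigma L/\theta_0})$ intervals, which we call \emph{fine windows}. In a fine window, a far cell is
\emph{heavy} if it is $\theta$-heavy for some $\theta$, and \emph{light} otherwise. From now on, $W$ and $R$ refer to tolerance
$\theta_0$. The remaining tests are made for each fine window. They depend on whether $\tau=\eps\zeta$ exceeds a small constant
$\tau_0\le1$. We take $\eps_0\le\tau_0/2$.

\paragraph{Tests for light cells when $\tau\le\tau_0$.}
Here $\theta_0<2/\zeta$, so $WR^z=O(\opt(z))$. Give each point of a light cell the \emph{mass}
\[
 \pi(p)=w(p)\max_z\frac{D(p)^z}{WR^z},
\]
where $z$ ranges over the fine window. The maximum is attained at an endpoint, so the total mass is at most $2$. We make three kinds of tests.
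\begin{enumerate}
\item[(i)] Sort these points by $D$. Split them into $O(1/\tau)$ consecutive groups, each having mass at most $\tau$ or
a single value of $D$. Test the mass of each group.
\item[(ii)] For each light cell with $\pi(Q)>\tau/K$, apply Lemma~\ref{lem:cell} with $\theta=\theta_0$ and
$\delta=\delta_Q=\eps/\min\{1,K\pi(Q)\}$. Note that $\eps\le\delta_Q\le1/\zeta$.
\item[(iii)] Gather the other light cells into $O(K/\tau)$ bundles, each of mass at most $2\tau/K$. Test the mass of each bundle.
\end{enumerate}

\paragraph{Tests for light cells when $\tau>\tau_0$.}
Here $\theta_0=O(\eps)$ and $\zeta\ge2$. Test $\sum_{Q\text{ light}}c_Q(z)$ at both endpoints of the fine window. Let
$y=e^{-8\theta_0\zeta}/4$. For a light cell $Q$, let
\[
 u_Q(z)=\frac1W\sum_{p\in Q,\ D(p)\le R}w(p)\Bigl(\frac{D(p)}R\Bigr)^z,
\]
and let $u(z)$ be the sum of these numbers with the $2K$ largest omitted. These functions are continuous and nonincreasing. Hence
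there is a $z^*$ in the fine window such that every $z$ in it satisfies at least one of
\begin{equation}\label{eq:dichotomy}
 \text{(I)}\ \ z\ge z^*\text{ and }u(z^*)\le y,\qquad\qquad
 \text{(II)}\ \ z\le z^*\text{ and }u(z^*)\ge y.
\end{equation}
Call the cells omitted at $z^*$ \emph{special}, and apply Lemma~\ref{lem:cell} to them with $\theta=\theta_0$ and
$\delta=\eps$.

If $u(z^*)\ge y$, form $2K$ disjoint bundles of light cells, each with
$\sum u_Q(z^*)\ge y/(4K)$, and test these $2K$ sums. Such bundles exist. Either each special cell is large enough on its own, or all other cells have
$u_Q(z^*)<y/(4K)$ and can be bundled greedily.

Do the same for the points with $D(p)>R$, with the direction of $z$ reversed.

\subsection{The number of tests}

Let $\beta=\max\{1,d-\frac12\}$ and
\[
 T=k\eps^{-d}+k\min\bigl\{\eps^{-d}\sqrt{\sigma L},\ \eps^{-\beta}\sqrt L\bigr\}.
\]
Since $\sigma\zeta\le1$, Lemma~\ref{lem:cell} and \eqref{eq:hubs} give $\tO(T)$ tests near the hubs. There are $O(\log(1/\eps))$ tolerances, and each contributes
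\[
 \tO\Bigl(K\bigl(1/\theta+\sqrt{\sigma L/\theta}\bigr)
 \min\{\theta\eps^{-d},\sqrt{\theta\zeta}\,\eps^{1/2-d}\}\Bigr)=\tO(T)
\]
tests. The same estimate, with $\theta=\theta_0$, covers the light cells when $\tau>\tau_0$.

When $\tau\le\tau_0$, we have
$\sum_Q\delta_Q^{-\gamma}\le\eps^{-\gamma}\sum_QK\pi(Q)\le2K\eps^{-\gamma}$ for every $\gamma\ge1$. So a fine window has
$\tO(K\min\{\theta_0\eps^{-d},\eps^{-\beta}\})$ tests of kind (ii). This bound also covers the $O(K/\tau)$ tests of kinds (i) and (iii).
Since $\sigma\le\theta_0$, the sum over all fine windows is again $\tO(T)$.

\subsection{Proof of Correctness}

Let $w'$ pass all the tests. Fix a set $C$ of at most $k$ centers, an exponent $z\in I$, and a fine window containing $z$. Let $\Psi$ be the price
of $P$ when the cores and near cells are served by $C$, and the far cells are served by $C\cup A$.

\begin{lemma}\label{lem:free}
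We have $\Psi\le\Phi_z(P,C)\le e^{\eps z}\Psi$, and the same holds for $w'$.
\end{lemma}

\begin{proof}
The first inequality is clear. Call a point $p$ of a far cell \emph{stranded} if $\dist(p,C)>(1+\eps)D(p)$. Every other point of a far cell has
$\dist(p,C)\le(1+\eps)\dist(p,C\cup A)$.

Suppose that $p\in P_a$ is stranded, and let $t=\dist(a,C)$. Then $t>\eps D(p)\ge4r_a$ and
$\dist(p,C)\le2t/\eps$. By Markov's inequality, the points of $P_a$ in far cells have total weight at most
$\eps^{6\zeta}w(P_a)\le\eps^{3z}w(P_a)$. The points of $P_a$ with $D\le2r_a$ have weight at least $w(P_a)/2$. These lie in the core or in near cells, and each is at distance at least
$t/2$ from $C$. So the stranded points of $P_a$ pay at most $2\eps^{3z}(4/\eps)^z\le\eps$ times what these points pay. Both weights were tested, so the argument applies
to $w'$ too.
\end{proof}

In particular $\Psi\ge e^{-\eps z}\opt(z)$, and it remains to compare $\Psi$ with $\Psi'$. Write $\Psi=X+Y$, where $Y$ is the contribution of the
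light cells that are not special.

\begin{lemma}\label{lem:X}
There is a $\Lambda\ge0$ such that $X+\Lambda$ and $X'+\Lambda$ are within a factor $e^{2\eps z}$ of each other. It satisfies
$\Lambda=O(\opt(z))$, and $\Lambda\le e^{-4\eps z}\opt(z)/10$ if $\zeta\ge2$.
\end{lemma}

\begin{proof}
Moving a core point to its hub changes the $\ell_z$-norm of the pair $(\dist(p,C),\eps r_a)$ by a factor of at most $1+\eps$. So the claim holds for
a core, with additive term $w(P_a)(\eps r_a)^z$. These terms sum to at most $(e\eps)^z\opt(z)$.

For the cells we use Lemma~\ref{lem:cell}. For a heavy cell, we use the largest $\theta$ for which it is $\theta$-heavy. We bound the terms
$e^{-14\theta z}c_Q(z)$ in three groups.
\begin{itemize}
\item Near cells and $1$-heavy cells contribute at most $e^{-13z}\opt(z)$, by \eqref{eq:hubs}.
\item The heavy cells with a given $\theta<1$ are not $2\theta$-heavy. By \eqref{eq:rest}, they contribute at most
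$e^{-8\theta z}\opt(z)$.
\item Special cells contribute at most $e^{-11\theta_0z}\opt(z)$, by \eqref{eq:rest}.
\end{itemize}
The tolerances are distinct powers of two with $\theta\ge\eps$ and $\theta z\ge1$. Hence all terms so far sum to at most
$e^{-4\eps z}\opt(z)/10$. The terms $n_Qc_Q(z)$ vanish if $\zeta\ge2$, and are bounded by \eqref{eq:nq} otherwise.
\end{proof}

\begin{lemma}
If $\tau\le\tau_0$, then $\Psi$ and $\Psi'$ are within a factor $e^{O(\eps z)}$ of each other.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of light cells that $C$ touches, so $|\mathcal T|\le K$. In every other light cell,
$(1-\eps)D(p)\le\dist(p,C\cup A)\le D(p)$. Therefore
\[
 Y=\sum_{Q\text{ light}}c_Q(z)+\sum_{Q\in\mathcal T}\bigl(\Phi_z(Q,C\cup A)-c_Q(z)\bigr)\pm O(\tau)WR^z .
\]
The same holds for $w'$, as the total mass is preserved.

The first sum equals $WR^z\sum_p\pi(p)\psi(D(p))$. Here $\psi$ takes values in $[0,1]$, is nondecreasing up to $R$, and is nonincreasing after $R$.
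Its total variation is at most $2$. By (i), this sum changes by $O(\tau)WR^z$.

In the second sum, a cell treated in (iii) contributes at most $2\tau WR^z/K$ in absolute value, under either weighting. For a cell treated in (ii), apply Lemma~\ref{lem:cell} to
$C\cup A$ and to $A$. Since $c_Q(z)\le\pi(Q)WR^z$, its term changes by at most
\[
 O(\delta_Qz)(1+n_Q)c_Q(z)=O(\tau)(1+n_Q)\bigl(c_Q(z)+WR^z/K\bigr).
\]
Summing, and using \eqref{eq:nq} and \eqref{eq:rest}, we get $|Y-Y'|=O(\tau)\opt(z)$. With Lemma~\ref{lem:X} this gives
$|\Psi-\Psi'|=O(\tau)\Psi$. The hidden constant does not depend on $\tau_0$. We choose $\tau_0$ so that this error is at most $\Psi/2$, and the claim follows.
\end{proof}

\begin{lemma}
If $\tau>\tau_0$, then $\Psi$ and $\Psi'$ are within a factor $e^{O(\eps z)}$ of each other.
\end{lemma}

\begin{proof}
Now constant factors, and also $1/y$, are $e^{O(\eps z)}$. By \eqref{eq:rest},
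$\Psi\ge e^{-4\theta_0z}WR^z\ge4yWR^z$. The two endpoint tests and H\"older's inequality give $Y'\le WR^z$. With Lemma~\ref{lem:X}, this proves
$\Psi'\le e^{O(\eps z)}\Psi$.

For the other direction, suppose first that $X\ge\Psi/2$. Then Lemma~\ref{lem:X} gives
$X'\ge e^{-2\eps z}X-\Lambda\ge e^{-2\eps z}\Psi/4$.

Otherwise $Y>\Psi/2\ge2yWR^z$, and $\Psi\le2WR^z$. If alternative (I) of \eqref{eq:dichotomy} held both for the points with $D\le R$ and for those with
$D>R$, we would have $Y\le2yWR^z$. So (II) holds for one of the two. At least $K$ of its $2K$ bundles contain no cell touched by $C$. By monotonicity in $z$, each of these has
$\sum u'_Q(z)\ge y/(4K)$. Hence
$\Psi'\ge(1-\eps)^z\,yWR^z/4\ge e^{-O(\eps z)}\Psi$.
\end{proof}

We take $z$-th roots and divide $\eps$ by a constant to obtain the following.

\begin{theorem}\label{thm:range}
For every input and every closed interval $I\subseteq[\zeta,2\zeta]$, there are
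\[
 \tO\Bigl(k\eps^{-d}+k\min\bigl\{\eps^{-d}\sqrt{\sigma L},\ \eps^{-\beta}\sqrt L\bigr\}\Bigr)
\]
tests such that every reweighting passing them is an $(I,k,\eps)$-coreset. Here $\sigma$ is the length of $\{1/z:z\in I\}$, and
$\beta=\max\{1,d-\frac12\}$.
\end{theorem}

\section{All Exponents}\label{sec:all}

For $z\ge L$, the $k$-center grid of \cite{AP02} is enough. Let $r$ be the optimal $k$-center radius. Cover $P$ by $O(k\eps^{-d})$ disjoint grid cubes of
diameter $\eps r/6$, and test the weight of each cube. Move all points to the centers of their cubes. Under either weighting, this changes
$\Phi_z(P,C)^{1/z}$ by at most $n^{1/z}\eps r/6\le\eps r/2$. After the move the two prices are equal, and $r\le\Phi_z(P,C)^{1/z}$. So these tests handle all $z\ge L$.

\begin{theorem}\label{thm:main}
Fix $d$, and let $\eps\le\eps_0(d)$.
\begin{enumerate}
\item[(a)] If $d\ge2$, $k\ge2d+1$ and $n\ge4k^2\eps^{-2d}$, then
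\[
 \Size([1,\infty))=\tT\bigl(k\eps^{-d}(1+\sqrt{\eps\log n})\bigr).
\]
\item[(b)] If $d=1$, $k\ge2$, $n\ge k^2$ and $\ln n\ge\eps^{-2}$, then $\Size([1,2])$ and $\Size([1,\infty))$ are both
$\tT(k\eps^{-1}\sqrt{\log n})$.
\item[(c)] If $k\ge2d+1$, $n\ge4k^2\eps^{-2d}$ and $\ln n\ge c\,\eps^{-3}$ for a suitable constant $c$, then
$\Size(\{1,2,3,\dots\})=\tT(k\eps^{-d}\log^{1/3}n)$.
\item[(d)] Fix also $\eps$ and $Z$, and let constants depend on them. Let $k\ge2$, and let $n\ge k^2$ be sufficiently large. Then $\Size(Z)=\Theta(k\sqrt{\log n})$ if $Z$ contains an interval of positive length,
and $\Size(Z)=\Theta(k\log^{1/3}n)$ if $Z=\{1,2,3,\dots\}$. For each $k\ge2$, $\Size(Z)$ stays bounded as $n\to\infty$ if and only if $Z$ is finite.
\end{enumerate}
The upper bounds hold for all $k\ge1$ and $n\ge3$, and are attained by reweighted subsets of the input.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Observation~\ref{obs:car}, it suffices to count tests. Use the grid above for $z\ge L$. Use Theorem~\ref{thm:range} on $[\zeta,2\zeta]$ for each power of two
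$\zeta$ with $1\le\zeta<L$. The $O(\log(1/\eps))$ ranges with $\zeta\le1/\eps$ need $\tO(k\eps^{-d}+k\eps^{-\beta}\sqrt L)$ tests. Each later range needs
$\tO(k\eps^{-d}\sqrt{L/\zeta})$ tests, and this geometric series sums to $\tO(k\eps^{-d}\sqrt{\eps L})$. This gives the upper bounds in (a) and (b).

A single exponent has $\sigma=0$ and needs $\tO(k\eps^{-d})$ tests. So a finite $Z$ needs $\tO(|Z|k\eps^{-d})$. For the integers, treat those up to $L^{1/3}$ one at a time, and cover
$[L^{1/3},L]$ by doubling ranges. Both parts need $\tO(k\eps^{-d}L^{1/3})$ tests. This gives the upper bounds in (c) and (d).

\emph{Lower bounds.} Part (b) is Theorem~\ref{thm:line}. For (a) and (c) we use Theorem~\ref{thm:lower}(a), whose condition on $n$ holds if $M^{J-1}\le\sqrt n$. Below, $c'$ is a small positive constant.

For (a), take $J$ exponents with reciprocals in $[\eps/2,\eps]$, spaced $\Delta=\eps/(2J)$ apart. Then $\ln M^{J-1}=O(J(J-1)/\eps)$, so we may take
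$J=\max\{1,\lfloor c'\sqrt{\eps L}\rfloor\}$.

For (c), take the exponents $J+1,\dots,2J$ and $\Delta=1/(4J^2)$. Then $\ln M^{J-1}=O(J^3)$, so we may take $J=\lfloor c'L^{1/3}\rfloor$. This is at least $1/\eps$ when $c$ is large.

For (d) we use Theorem~\ref{thm:lower}(b), which needs only $2M^{J-1}\le\sqrt n$. An interval allows $\Delta=\Omega(1/J)$, and hence $J=\Omega(\sqrt L)$. The integers allow $J=\Omega(L^{1/3})$, as above. An infinite $Z$ allows any
$J$ once $n$ is large enough.
\end{proof}

\section{Conclusions}\label{sec:concl}

In fixed dimension and for $k\ge2$, the dependence on $n$ in the coresets of \cite{HM04} can be removed for finitely many exponents, and for no infinite set of them. Some
questions remain open.
\begin{enumerate}
\item Are the factors of $\log(1/\eps)$ in our upper bounds needed?
\item What is the dependence on $\eps$ for $Z=[1,2]$ when $d\ge2$? What is it for $Z=[1,\infty)$ when $d\ge2$ and $k\le2d$?
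\item Can these sizes be reached with integer weights, in near-linear time, or in a stream?
\end{enumerate}

\begin{thebibliography}{HHHW23}\small

\bibitem[AP02]{AP02} P.~K. Agarwal and C.~M. Procopiuc. Exact and approximation algorithms for
clustering. \emph{Algorithmica}, 33(2):201--226, 2002.

\bibitem[BJKW19]{BJKW19} V.~Braverman, S.~H.-C. Jiang, R.~Krauthgamer, and X.~Wu. Coresets for
ordered weighted clustering. In \emph{Proc. ICML}, 2019. arXiv:1903.04351.

\bibitem[BLL18]{BLL18} O.~Bachem, M.~Lucic, and S.~Lattanzi. One-shot coresets: the case of
$k$-clustering. In \emph{Proc. AISTATS}, 2018.

\bibitem[CSS21]{CSS21} V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn. A new coreset framework
for clustering. In \emph{Proc. STOC}, 2021. arXiv:2104.06133.

\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable
boundaries. \emph{J. Approx. Theory}, 10(3):227--236, 1974.

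\bibitem[FL11]{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and
clustering data. In \emph{Proc. STOC}, 2011.

\bibitem[GGKT08]{GGKT08} D.~Golovin, A.~Gupta, A.~Kumar, and K.~Tangwongsan. All-norms and
all-$L_p$-norms approximation algorithms. In \emph{Proc. FSTTCS}, 2008.

\bibitem[HHHW23]{HHHW23} L.~Huang, R.~Huang, Z.~Huang, and X.~Wu. On coresets for clustering in
small dimensional Euclidean spaces. In \emph{Proc. ICML}, 2023. arXiv:2302.13737.

\bibitem[HHLX26]{HHLX26} J.~Hu, L.~Huang, J.~Li, and B.~Xu. Tight coreset bounds for
$(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

\bibitem[HK07]{HK07} S.~Har-Peled and A.~Kushal. Smaller coresets for $k$-median and $k$-means
clustering. \emph{Discrete Comput. Geom.}, 37(1):3--19, 2007.

\bibitem[HM04]{HM04} S.~Har-Peled and S.~Mazumdar. Coresets for $k$-means and $k$-median
clustering and their applications. arXiv:1810.12826. Conference version in \emph{Proc. STOC}, pages 291--300, 2004.

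\bibitem[MJF19]{MJF19} A.~Maalouf, I.~Jubran, and D.~Feldman. Fast and accurate
least-mean-squares solvers. In \emph{Proc. NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Tests for a Single Cell}\label{app:cell}

We prove Lemma~\ref{lem:cell} with a factor $e^{O(\delta z)}$. Dividing $\delta$ by a constant then gives the stated factor. Write $x\approx y$ if $x$ and $y$ are within a factor
$e^{O(\delta z)}$ of each other. This holds in particular if $|x-y|=O(\delta z)\min\{x,y\}$. Moving points onto lines and preserving the means of batches is the
method of \cite{HK07}. The saving of a square root on a line appears for $1$-median in \cite{HHHW23}.

Given masses on a segment and $t\ge1$ thresholds, we \emph{cut at the thresholds} as follows. Each location where the cumulative mass first exceeds a threshold
becomes a piece on its own. The intervals that remain are the other pieces. There are $O(t)$ pieces, and the cumulative mass passes a threshold only at a single-point piece.
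We write $\dot h$ for the derivative of $h$.

\begin{lemma}\label{lem:second}
Let points on a segment of length $\ell$ have masses $\mu(p)=w(p)g(p)$, where $g\ge0$, with total mass $\bar\mu$. For any $t\ge1$, there are $O(t)$ tests that preserve the total mass and ensure
\[
 \Bigl|\sum_p(\mu(p)-\mu'(p))h(p)\Bigr|\le2\bar\mu\ell V/t^2
\]
for every Lipschitz function $h$ on the segment whose derivative has total variation at most $V$.
\end{lemma}

\begin{proof}
Cut at the multiples of $\bar\mu/t$, and cut further so that every piece has length at most $\ell/t$. Test the mass and the first moment of each piece. Single-point pieces cause no error. Any other piece has mass at most $\bar\mu/t$. On it, $h$
differs from an affine function by at most $\ell/t$ times the variation of $\dot h$ in its interior. Now sum over the pieces.
\end{proof}

Let $\rho$ be the scale of $Q$, and put $\eta=14\theta+\ln(1/\delta)/\zeta$. Since $\theta\ge1/\zeta$, we have $\eta=\tO(\theta)$.

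\subsection{The case $\eta>1/4$: parallel lines}

This case includes $\theta=1$, and it does not use $C\supseteq A$. Since $1/\theta=\tO(1)$, we may use
$O(\min\{\delta^{-d},\sqrt\zeta\,\delta^{1/2-d}\})$ tests. Let $f=\dist(\cdot,C)$ and $r=e^{-14}\rho$. Note that
$w(Q)(r^z+n_Q\rho^z)\le\Lambda_Q$.

Moving $p$ by $\delta\rho$ changes $f(p)^z+r^z$ by a factor $e^{O(\delta z)}$. Our tests will preserve $w(Q)$, so such moves are harmless under both weightings.
If $\delta\zeta\ge1$, move the points to a grid with $O(\delta^{-d})$ vertices, and test the weight at each vertex.

Otherwise, move the points onto $O(\delta^{1-d})$ parallel lines, staying inside the cube of $Q$. Divide each line, within the cube, into $O(\zeta)$ segments of length at most $r/\zeta$. Apply
Lemma~\ref{lem:second} to each segment, with $g=1$ and $t=(\delta\zeta)^{-1/2}$. This makes $O(\sqrt\zeta\,\delta^{1/2-d})$ tests.

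Fix a segment, and let $U$ be the larger of $r$ and the maximum of $f$ on it. At every point of the segment, $U\le(1+1/\zeta)\max\{f,r\}$, so $U^z=O(f^z+r^z)$. Let $h=f^z$. It is the minimum of the convex functions
$\|x-c\|^z$, so $\dot h$ can only jump down where the nearest center changes. Also $|\dot h|\le zU^{z-1}$. To bound the variation $V$ of $\dot h$, it therefore suffices to bound its total increase.

Where $h$ is smooth, its second derivative is at most $z^2f^{z-2}$. If $\zeta\ge2$, this is at most $z^2U^{z-2}$, and so $V=O(zU^{z-1})$. If $\zeta<2$, the same bound holds for the parts served by
centers at distance more than $\rho/4$ from the segment. There are at most $n_Q$ other centers, and by convexity each adds $O(\rho^{z-1})$.

By Lemma~\ref{lem:second}, the error on the segment is $O(\delta z)\bar\mu\,(U^z+n_Q\rho^z)$. Under either weighting, this is
$O(\delta z)$ times the weighted sum of $f^z+r^z+n_Q\rho^z$ over the segment. Summing over the segments completes this case.

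\subsection{The case $\eta\le1/4$: rays from the hubs}

For $t\in[\rho,2\rho]$, let $q(t)=t-2\eta\rho$. Then $q(t)\ge\rho/2$ and $e^{-4\eta}t\le q(t)\le e^{-\eta}t$. Hence
\[
 \sum_{p\in Q}w(p)\,q(D(p))^z\le\delta\Lambda_Q.
\]
Let $F(p)=\max\{\dist(p,C),q(D(p))\}$. We give tests which ensure that
\begin{equation}\label{eq:trunc}
 \sum_{p\in Q}w(p)F(p)^z\approx\sum_{p\in Q}w'(p)F(p)^z
\end{equation}
for all finite $C\supseteq A$ and all $z\in I'$. This suffices. Indeed, taking $C\supseteq Q$ in \eqref{eq:trunc} shows that $\sum w'(p)q(D(p))^z\le\delta e^{O(\delta z)}\Lambda_Q$. So, under either weighting,
replacing $\dist(p,C)$ by $F(p)$ changes $\Phi_z(Q,C)+\Lambda_Q$ by a factor $e^{O(\delta z)}$.

\paragraph{Few rays.}
The following count is a variant of an argument of Dudley \cite{Dud74}. Write each $p\in Q$ as $a+D(p)v$, where $a$ is its hub and $v$ is a unit vector. Among these pairs $(a,v)$, choose a maximal $\delta$-separated family for the metric
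$\|a_1-a_2\|/\rho+\|v_1-v_2\|$.

Consider two chosen pairs. For $0\le t\le\rho$ we have $D(a_i+tv_i)=t$. In particular, $\|a_1+\rho v_1-a_2\|\ge\rho$ and
$\|a_2+\rho v_2-a_1\|\ge\rho$. Squaring and adding gives
$\rho\langle v_1-v_2,a_1-a_2\rangle\ge-\|a_1-a_2\|^2$. So for $\rho/8\le t\le\rho/4$,
\[
 \|(a_1+tv_1)-(a_2+tv_2)\|^2\ge\tfrac12\|a_1-a_2\|^2+\tfrac1{64}\rho^2\|v_1-v_2\|^2=\Omega(\delta^2\rho^2).
\]
Since $D$ is $1$-Lipschitz, points with parameters $t_1$ and $t_2$ are also at least $|t_1-t_2|$ apart. It follows that the segments
$\{a+tv:\rho/8\le t\le\rho/4\}$ of the chosen pairs are at distance $\Omega(\delta\rho)$ from one another. They lie in a ball of radius $O(\rho)$, so by volume there are
$O(\delta^{1-d})$ of them.

Move each $p$ to the point with parameter $t=D(p)$ on the ray of a chosen pair within $\delta$ of its own pair. It moves by at most $2\delta\rho$, which changes $F(p)$ by a factor
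$e^{O(\delta)}$. It remains to prove \eqref{eq:trunc} on one ray.

\paragraph{A monotone function.}
Let $f(t)=\dist(a+tv,C)$. This function is $1$-Lipschitz, and $f(t)\le t$ because $a\in C$. Let $\bar z$ be the right endpoint of $I'$. Give each point the mass
$\mu(p)=w(p)q(D(p))^{\bar z}$, and let $\bar\mu$ be the total mass on the ray. The sum to be preserved is $H=\sum_p\mu(p)h(D(p))$, where
\[
 h(t)=\max\{1,f(t)/q(t)\}^z\,q(t)^{z-\bar z}.
\]
The function $f-q$ is nonincreasing and $q$ is increasing, so $h$ is nonincreasing. Moreover,
\[
 h(\rho)/h(2\rho)\le e^{4\eta z}4^{\theta\zeta}\le e^{9\eta\zeta}.
\]
Put $x_0=e^{-9\eta\zeta}\bar\mu$. Our tests will preserve $\bar\mu$, so $x_0h(\rho)\le\min\{H,H'\}$. We also have
\begin{equation}\label{eq:layer}
 x_0h(\rho)+H=\int_0^{h(\rho)}\bigl(x_0+\mu\{h>s\}\bigr)\,ds,
\end{equation}
where each set $\{h>s\}$ is an initial part of $[\rho,2\rho]$.

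For a parameter $\gamma>0$, cut at the thresholds $x_0(e^{\gamma i}-1)$, for $i=1,2,\dots$, and test the mass of each piece. There are $O(1+\eta\zeta/\gamma)$ pieces. Across a piece that is not a single point,
$x_0$ plus the cumulative mass grows by a factor of at most $e^\gamma$. We use this in two ways.

\paragraph{The bound $\theta\delta^{-d}$.}
Take $\gamma=\delta\zeta$. The integrand of \eqref{eq:layer} is then preserved up to a factor $e^\gamma$. Since $x_0h(\rho)\le\min\{H,H'\}$, the numbers $H$ and $H'$ are within a factor
$2e^\gamma-1\le e^{2\gamma}$ of each other. This uses $O(\eta/\delta)$ tests per ray, and $\tO(\theta\delta^{-d})$ in all. If $\delta\zeta\ge1$, this is the smaller of the two bounds in the lemma.

\paragraph{The bound $\sqrt{\theta\zeta}\,\delta^{1/2-d}$, for $\delta\zeta<1$.}
Take $\gamma=1$, which gives $O(\eta\zeta)$ pieces. Let piece $i$ have mass $\mu_i$ and length $\ell_i$, and let $h_i$ be the supremum of $h$ on it. Among the pieces with $h_i>s$, all but the last
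lie in $\{h>s\}$, and so does the last if it is a single point. Their total mass is therefore at most $e(x_0+\mu\{h>s\})$, and the same holds for $\mu'$. By \eqref{eq:layer},
\[
 \sum_i\mu_ih_i\le2e\min\{H,H'\}.
\]

Write $h=e^\varphi$, so that $\varphi=z\ln\max\{f,q\}-\bar z\ln q$. The maximum switches from $f$ to $q$ at most once. Before the switch we have $f\ge\rho/2$. There the second derivative of $f$ is at most $2/\rho$ where it exists,
and $\dot f$ only jumps down. So $\dot\varphi$ has absolute value and total variation $O(z/\rho)$. On piece $i$,
\[
 d\dot h=h\,d\dot\varphi+h\dot\varphi^2\,dt .
\]
The second term is nonnegative, so the total decrease of $\dot h$ is $O(zh_i/\rho)$. As $|\dot h|=O(zh_i/\rho)$, the total variation of $\dot h$ on the piece is $O(zh_i/\rho)$ as well.

Apply Lemma~\ref{lem:second} to piece $i$, with $t=1+\sqrt{\ell_i/(\delta\rho)}$. The error on it is $O(\delta z)\mu_ih_i$, and hence $H\approx H'$. Since $\sum\ell_i\le\rho$, the Cauchy--Schwarz inequality bounds the number of tests per ray by
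\[
 O\bigl(\eta\zeta+\sqrt{\eta\zeta/\delta}\bigr)=\tO\bigl(\sqrt{\theta\zeta/\delta}\bigr).
\]
There are $O(\delta^{1-d})$ rays, so this completes the proof of Lemma~\ref{lem:cell}.\qed

\end{document}
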